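# Solve General Convex Regression at the Cost of Ridge Regression via a Homotopic Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Huo gave a homotopy for the Lasso whose cost is log-polynomial in the precision, provided that the homotopy parameter stays away from zero. We propose an algorithm called *homotopy with rounded sublevel sets* (HORSE), which has no such restriction and handles arbitrary convex losses and penalties. Let the model matrix be $n\times p$, let $d=\min(n,p)$, and let $\omega$ be the exponent of matrix multiplication. If the loss and the penalty split into blocks of bounded size, HORSE reaches precision $\epsilon$ in $\widetilde O(np+d^\omega)$ operations, with polylogarithmic dependence on $1/\epsilon$. This is the best known cost of one dense ridge regression. The previous bound for tall or wide problems of this class was $\widetilde O(np+d^6\sqrt{n+p})$, and it required self-concordant barriers. HORSE uses only values and subgradients, and it needs no conditioning assumption on the model matrix. Blocks that depend only on a Euclidean norm may have any size. The loss (if $n\le p$) or the penalty (if $p\le n$) may even be a non-separable convex function, at a total cost of $\widetilde O(np+d^{O(1)})$.

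## 1 Introduction

The Lasso [1] fits a linear model under an $\ell_1$ penalty. Its relatives use logistic, quantile or rank losses, and grouped or sorted penalties. Unlike ridge regression, these estimators are not given by one linear system, and it is natural to ask how much more they cost. Zhao and Huo [2] approached this question with a homotopy of surrogate functions, aiming at a cost that is log-polynomial in the precision for every model matrix. We show that, on dense data, every convex estimator with bounded blocks can be computed at the cost of ridge regression, up to logarithmic factors.

Section 1.1 formulates the problem and Section 1.2 fixes the measure of cost. Section 1.3 reviews earlier algorithms, and Section 1.4 describes our contribution.

### 1.1 Problem Formulation

The data are $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$. Put $N=n+p$ and $d=\min(n,p)$. Stack the residuals and the coefficients into $(X\beta-y,\beta)\in\mathbb R^N$, and partition the $N$ coordinates into blocks. We write $a_j$ for block $j$ of a vector $a$, and $b_j$ for its size. The objective is
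$$F(\beta)=\sum_j\varphi_j\big((X\beta-y,\ \beta)_j\big).\tag{1}$$
The Lasso has blocks of size one. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb B$ is the Euclidean unit ball.

**Condition 1.1.** A number $B\ge2$ with the following properties is known.

1. Every $\varphi_j$ is convex and $B$-Lipschitz.
2. We have $\|X\|_F\le B$ and $\|y\|\le B$, and $F$ has a minimizer $\widehat\beta$ with $\|\widehat\beta\|\le B$.
3. Every block is *general* or *radial*. For a general block, a value and a subgradient of $\varphi_j$ cost $b_j^{O(1)}$ operations. For a radial block, $\varphi_j(a)=\phi_j(\|a\|)$, and a value and a subgradient of $\phi_j$ cost $O(1)$ operations.

Only $\log B$ enters our bounds. Section 4 shows how the squared loss fits this condition.

### 1.2 Criterion to Measure Computational Efficiency

**Criterion 1.2.** For $0<\epsilon\le1$, the *order of complexity* of an algorithm is the number of operations it needs to return, with probability at least $1/2$, a vector $\beta$ with $F(\beta)-F(\widehat\beta)\le\epsilon$.

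As in [2], we count operations on real numbers. Comparisons, elementary functions, and uniform or Gaussian random numbers have unit cost. Keeping the best of $k$ runs lowers the failure probability to $2^{-k}$.

We put $\ell=\log(NB/\epsilon)$, and $\widetilde O(\cdot)$ hides fixed powers of $\ell$. By enlarging $B$, we may assume that $\ell$ exceeds any given constant. The number $\omega\ge2$ is any exponent such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. By sketching, one ridge regression costs $\widetilde O(np+d^\omega)$ [3, 4].

### 1.3 Literature Review

The first group of algorithms consists of first-order methods. For the Lasso, FISTA [5] needs $O(1/\sqrt\epsilon)$ passes over $X$. Continuation in the penalty parameter gives a logarithmic number of passes under restricted eigenvalue conditions [6].

The second group consists of homotopies in a surrogate function. Bubeck, Cohen, Lee and Li [7] treated $\ell_q$ regression for $1<q<\infty$. The HOSKY algorithm [2] adapts this idea to the Lasso, with a bound of $O(p^2\log^2(1/\epsilon))$. Its hidden factor is polynomial in $1/t_{\min}$, where $t_{\min}$ is the last value of the homotopy parameter. Whether the restriction on this parameter can be relaxed is left open in [2].

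The third group uses only subgradient oracles. Cutting-plane methods [8] accept any convex objective, but make a pass over $X$ in each of $\widetilde O(p)$ iterations. Dong et al. [9] showed that sums of low-dimensional convex functions need only a nearly linear number of oracle calls. Their running time is not nearly linear.

The fourth group consists of interior-point methods. Linear programs can be solved in time $\widetilde O(np+d^{2.5})$ [10, 11], or in time $N^{\omega+o(1)}$ by a recent result of Jiang, Kyng and Zöcklein [12]. Problem (1), with bounded blocks and given self-concordant barriers, is known as empirical risk minimization. Lee, Song and Zhang [13] solve it at a cost of at least $N^\omega$. Liu, Peng, Tang, Weng and Yang [14] obtain $\widetilde O(np+d^6\sqrt N)$.

For some special losses, such as $\ell_q$ with $1<q\le2$, the cost of least squares is already attained by sparsification [15].

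### 1.4 Our Motivation and Contribution

We keep the plan of [2]: a geometrically decreasing parameter in the outer-loops, and first-order steps in the inner-loops. Our aim is a surrogate that needs no formula for $\varphi_j$, and whose inner problems do not become harder as the parameter decreases.

The main contribution is Theorem 3.4, which Table 1 compares with earlier bounds. For bounded blocks, the running time is nearly linear once $N\ge d^{\omega-1}$, whereas [14] needs $N\ge d^{10}$. To our knowledge, no nearly linear high-precision bound was known from subgradient oracles alone, or with an arbitrary non-separable penalty.

| Method | Problems covered | Order of complexity, up to logarithms |
|---|---|---|
| HOSKY [2] | Lasso, given $X^\top X$ | $p^2\,\mathrm{poly}(1/t_{\min})$ |
| Cutting planes [8] | any convex objective | $np^2+p^3$ |
| [11] | linear programs | $np+d^{2.5}$ |
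| [12] | linear programs | $N^{\omega+o(1)}$ |
| [14] | bounded blocks with barriers | $np+d^6\sqrt N$ |
| **HORSE** | bounded or radial blocks | $np+d^\omega$ |
| **HORSE** | the same, plus a general block of size $d$ | $np+d^{O(1)}$ |

*Table 1. Provable bounds for reaching precision $\epsilon$.*

Section 2 develops the algorithm and Section 3 states its complexity. Examples are in Section 4 and a discussion is in Section 5. Appendix A lists the known results that we use, and Appendix B contains all proofs.

## 2 The Proposed Algorithm

We first rewrite the problem. Put $c=(y,0)$, $\alpha=\epsilon/(4B^4)$ and
$$f_j(a)=\varphi_j(a-c_j)+\tfrac\alpha2\|a-c_j\|^2,\qquad W=\{(X\beta,\beta):\beta\in\mathbb R^p\}.$$
The function $f(s)=\sum_jf_j(s_j)$ has a unique minimizer $s^*$ on $W$. Since $f$ is finite and convex, there is a vector $x^*$ with
$$s^*\in W,\qquad x^*\in W^\perp,\qquad x^*_j\in\partial f_j(s_j^*).\tag{2}$$

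HORSE has $K=O(\ell)$ outer-loops. Each has a homotopy parameter $t>0$ and an invertible block-diagonal matrix $S$. These define the *working coordinates*
$$s\mapsto S^{-1}s,\qquad x\mapsto S^\top x/t,\qquad f\mapsto f(S\,\cdot)/t,\qquad W\mapsto S^{-1}W,$$
in which (2) still holds. We use working coordinates unless we say otherwise, and we put $z^*=s^*+x^*$.

Block $j$ receives a weight $w_j\ge b_j$ and a ratio $\nu_j\ge1$, which are fixed in Lemma 2.2. Define
$$\tau_j=\nu_j^2w_j,\qquad M=\sum_j\tau_j,\qquad |a_j|=\frac{\|a_j\|}{\sqrt{w_j}},\qquad \|a\|_w=\sum_jw_j|a_j|.$$
Then $M\ge N$ and $\|a\|_1\le\|a\|_w\le\sqrt M\,\|a\|$.

The algorithm has three parts: the surrogates, the outer-loops and the inner-loops.

### 2.1 Design of the Surrogates

We specify the surrogate of $f_j$ by what replaces its proximal step. For $z_j\in\mathbb R^{b_j}$, let
$$g(a)=f_j(a)+\tfrac12\|a-z_j\|^2,\qquad s_j^\circ=\arg\min g,\qquad x_j^\circ=z_j-s_j^\circ,$$
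and let $\mathcal L(\tau)=\{a:g(a)\le g(s_j^\circ)+\tau\}$. The ordinary proximal step returns $s_j^\circ$. The *surrogate step* returns a center of a sublevel set of $g$, together with the shape of that set.

**Condition 2.1.** For a tolerance $\eta\le1$, the surrogate step at $z_j$ returns vectors $s_j,x_j$ and an invertible matrix $R_j$ such that
$$\|x_j-x_j^\circ\|\le\eta,\qquad s_j+R_j\mathbb B\subseteq\mathcal L(2\tau_j),\qquad \mathcal L(\tau_j)\subseteq s_j+\nu_jR_j\mathbb B.$$

In the original units the level is $t\tau_j$, so the amount of smoothing vanishes with $t$.

**Lemma 2.2.** For a general block, take $\nu_j=2b_j^{3/2}$ and $w_j=b_j^{C_0}$, with a large constant $C_0$. For a radial block, take $\nu_j=20K^{3/2}$ and $w_j=b_j$. In every outer-loop, a surrogate step can be computed deterministically in $\widetilde O(w_j)$ operations. The same bound covers multiplication of a vector by $S_j$, $S_j^\top$ or their inverses.

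*Proof.* See Appendix B.1.

The quality of a step is measured by
$$\pi_j=\langle s_j-s_j^*,\,x_j^\circ-x_j^*\rangle+4\tau_j,\qquad \pi=\sum_j\pi_j.$$
This quantity is used only in the analysis.

**Lemma 2.3.** Every surrogate step satisfies $\|s_j+x_j-z_j\|^2\le9\tau_j$ and
$$0\le f_j(s_j)-f_j(s^*_j)-\langle x_j^*,s_j-s_j^*\rangle\le\pi_j,\tag{3}$$
$$\pi_j\le\langle s_j-s_j^*,x_j-x_j^*\rangle+6\tau_j+\eta\|z_j-z_j^*\|,\tag{4}$$
$$\|R_j^\top(x_j-x_j^*)\|\le\pi_j,\tag{5}$$
$$w_j\|R_j^{-1}(s_j-s_j^*)\|\le4\pi_j+2\sqrt{w_j}\,\|z_j-z_j^*\|.\tag{6}$$

*Proof.* See Appendix B.2.

Inequalities (5) and (6) are the key point. When $\pi$ is small, the ellipsoids $R_j\mathbb B$ locate both $s^*$ and $x^*$.

### 2.2 Design of Outer-loops

Let $D=48\ell^6$. Each outer-loop starts from a pair $(s^0,x^0)$ with
$$\|s^0-s^*\|_w+\|x^0-x^*\|_w\le DM.\tag{7}$$
This pair need not lie in $W\times W^\perp$. The inner-loops look for a point $z$ whose surrogate steps $(s,x,R)$ satisfy
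$$\pi\le\ell^3M,\qquad\|z-z^*\|_w\le\ell^3DM.\tag{8}$$
We then update
$$S_j\leftarrow12\ell^3w_j^{-1/2}S_jR_j,\qquad t\leftarrow t/2.\tag{9}$$
The pair $(s,x)$, expressed in the new coordinates, is the next starting pair.

**Lemma 2.4.** Inequality (7) holds for $S=2B^2I$, $t=4B^3$, and the pair whose original coordinates are $(c,0)$. If (8) holds in one outer-loop, then (7) holds in the next.

*Proof.* See Appendix B.3.

### 2.3 Design of Inner-loops

If $p\le n$, then $W$ is the column space of $A=S^{-1}\binom XI$. If $p>n$, then $W^\perp$ is the column space of $A=S^\top\binom I{-X^\top}$. In both cases $A$ is $N\times d$ and has rank $d$. We describe the first case. In the second, the letters $s$ and $x$ are exchanged in (10), (11) and the definition of $v^*$ in Appendix B.4.

The projection onto $W$ is too expensive to form. Instead, put $\delta=1/(12K)$ and draw a sparse embedding $\Pi$ as in Fact A.2. It has $m\le N$ rows, with $m=\widetilde O(d)$, and $\kappa=O(\ell)$ nonzero entries per column. Let $H=A(\Pi A)^+$, kept in factored form. With probability at least $1-\delta$,
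$$\|H\|\le2,\qquad H\Pi s^*=s^*,\qquad H^\top x^*=0.\tag{10}$$

The state is $v=(z,u,\xi)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^m$. Each coordinate of $u$ and $\xi$ is a block of weight one. With $(s,x)$ denoting the surrogate steps at $z$, define
$$v^0=(s^0+x^0,\ x^0,\ \Pi s^0),\qquad\rho=(s-H\xi,\ x-u,\ H^\top u),\tag{11}$$
$$\Gamma(r,e,\gamma)=(r+e,\ H\gamma-e,\ \gamma-H^\top r).$$
The linear map $\Gamma$ has norm at most 4 when (10) holds.

We run a sampled mirror descent in the direction $-\Gamma\rho$. We store a vector $\mu$, which defines $\theta=-\Gamma\mu$ implicitly, and an outdated copy $\widehat\theta$ of $\theta$. All three start at zero. The state is
$$v=v^0+\nabla\Psi(\widehat\theta),\qquad\Psi(\theta)=\sum_jw_j\cosh|\theta_j|.$$
To *refresh* block $j$ means to set $\widehat\theta_j=\theta_j$ and recompute $v_j$. For a block of $z$, we also redo the surrogate step. The parameters are
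$$D'=3\sqrt\kappa\,D,\quad T=D'\log(1+4D'M),\quad\eta=\frac1{500T},\quad J=\Big\lceil\frac{C_1T^2M}{\delta}\Big\rceil,\quad\vartheta=\frac1{2\log_2J+2},$$
where $C_1$ is a large constant.

The process runs in continuous time, with exponential clocks. Below, $\rho(i)$ is the $i$-th coordinate of $\rho$.

* **Samples.** For each $i$, at rate $(1+\rho(i)^2)/\eta$, add $\eta\rho(i)/(1+\rho(i)^2)$ to $\mu(i)$.
* **Random refreshes.** For each $j$, at rate $800\cosh|\widehat\theta_j|$, refresh block $j$.
* **Forced refreshes.** Immediately after sample number $k$, consider every window $I=(k-2^l,k]$ with $l\ge0$ and $2^l\mid k$. Let $\theta[I]$ be the change of $\theta$ caused by the samples in $I$. Refresh every block with $|\theta[I]_j|\ge\vartheta$.

One sample or one random refresh is called an *inner-loop*.

### 2.4 Summary of the Proposed HORSE Algorithm

> **Algorithm 1.**
>
> 1. Initialize $S,t,s^0,x^0$ as in Lemma 2.4.
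> 2. **Outer-loop.** Repeat $K$ times:
>    * Form $A$, draw $\Pi$, and compute $(\Pi A)^+$.
>    * Draw a time $\sigma_0$ uniformly from $[0,T]$.
>    * **Inner-loops.** Run the process of Section 2.3 until time $\sigma_0$.
>    * Read off the current surrogate steps $(s,x,R)$ and apply (9).
> 3. Return the last $p$ entries of $s$, in the original coordinates.

The algorithm gives up if $\Pi A$ is rank deficient, or if an outer-loop reaches $J$ inner-loops or exceeds the operation count of Lemma 3.2.

## 3 Order of Complexity of the HORSE Algorithm

We bound in turn the number of inner-loops, their cost, and the number of outer-loops.

**Lemma 3.1 (Number of inner-loops).** Assume (7) and (10). Run the process until $\bar\sigma$, the smaller of $T$ and the time of the $J$-th inner-loop. With probability at least $1-3\delta$, we have $\bar\sigma=T$ and (8) holds at time $\sigma_0$. Moreover, each of the following has expectation $\widetilde O(M)$:

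* the integral $\eta^{-1}\int_0^{\bar\sigma}\|\rho\|^2$;
* the sum of $\|\theta[I]\|^2$ over all completed windows;
* the total weight of the refreshed blocks, counted with repetition.

*Proof.* See Appendix B.4.

**Lemma 3.2 (Cost of the inner-loops).** Assume (7) and (10). Outside an event of probability $2\delta$, the process can be simulated exactly up to time $\bar\sigma$ in $\widetilde O(Md+d^\omega)$ operations, including its set-up.

*Proof.* See Appendix B.5.

**Lemma 3.3 (Number of outer-loops).** There is a choice $K=O(\ell)$ with the following property. If (8) holds in the last outer-loop, then the output satisfies $F(\beta)-F(\widehat\beta)\le\epsilon$.

*Proof.* See Appendix B.6.

**Theorem 3.4 (Main theorem).** Under Condition 1.1, HORSE returns a vector $\beta$ with $F(\beta)-F(\widehat\beta)\le\epsilon$, with probability at least $1/2$, after
$$\widetilde O\Big(np+d^\omega+d\sum_{j\ \mathrm{general}}b_j^{\,C}\Big)$$
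operations. The constant $C$ depends only on the exponent in Condition 1.1(3). In particular, if the general blocks have bounded size, the order of complexity is $\widetilde O(np+d^\omega)$.

*Proof.* See Appendix B.7.

## 4 Examples

### 4.1 The Lasso and Its Separable Relatives

Consider $\frac1{2n}\|y-X\beta\|^2+\lambda\|\beta\|_1$. Continue each loss $r^2/(2n)$ linearly beyond $|r|=(\|y\|^2+2n)^{1/2}$. The new objective is nowhere larger than the old one, and the two agree wherever the new one is at most $\|y\|^2/(2n)+1$. Hence they have the same $\epsilon$-minimizers for $\epsilon\le1$.

Since $\|\widehat\beta\|_1\le\|y\|^2/(2n\lambda)$, Condition 1.1 holds with $B$ polynomial in $n$, $\|X\|_F$, $\|y\|$, $\lambda$ and $1/\lambda$. The Lasso therefore costs $\widetilde O(np+d^\omega)$ for every $X$ and $y$.

The same bound holds for logistic, hinge, Huber and quantile losses with an $\ell_1$ penalty, and for multinomial regression with a fixed number of classes.

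### 4.2 Groups of Any Size

The penalty $\lambda\sum_j\|\beta_j\|$ of the group Lasso consists of radial blocks. The loss $\|y-X\beta\|$ of the square-root Lasso is one radial block. Both estimators cost $\widetilde O(np+d^\omega)$, whatever the group sizes.

### 4.3 Non-separable Losses and Penalties

If $p\le n$, we may treat all of $\beta$ as one general block. A separable loss with *any* convex Lipschitz penalty that has a polynomial-time oracle then costs $\widetilde O(np+p^{O(1)})$. Quantile regression with the sorted $\ell_1$ penalty is an example.

If $n\le p$, we may treat the residual vector as one general block. Any such convex loss with a separable penalty then costs $\widetilde O(np+n^{O(1)})$. This covers the Lasso with the Cox partial likelihood or with a rank loss.

## 5 Discussion

### 5.1 Letting the Parameter $t$ Converge to Zero

In [2] the coordinates are fixed, and the surrogates become ill-conditioned as $t\to0$. In HORSE, the update (9) absorbs this change. Every outer-loop faces the same task, namely to pass from (7) to (8). Bound (7) controls only a sum over blocks, so a few blocks may be far from their targets. The mirror map reaches distant targets at a logarithmic price, and large blocks are refreshed more often.

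Our result has two limitations. It counts exact real operations, and we have not studied rounding errors. Its logarithmic factors are large, and we make no claim about practical speed. We also leave open whether $np$ can be replaced by the number of nonzero entries of $X$.

### 5.2 Other Related Homotopic Ideas

The use of one preconditioner per stage of a homotopy comes from [7]. The closest work is [12]. It solves linear programs by long steps, using the $\ell_1$ stability of the central path and coordinate mirror descent with an explicit $N\times N$ projection. Our (7) plays the role of that stability. The new ingredients here are the surrogate step with Lemma 2.3, which removes the need for a barrier, and the enlarged system (11) with outdated blocks, which removes the need for the projection.

Several other devices are borrowed. The variable $z=s+x$ is that of Spingarn's method of partial inverses [16]. The mirror map is a block version of the hyperbolic entropy [17]. Sampling by squared entries follows [18]. Detecting changes by sketches over dyadic windows is standard in [10, 11, 14]. Rejection sampling is used to hide a sketch from the iterates in [19].

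# Supplementary Material

## A Three Known Results

**Fact A.1 (Ellipsoid method in real arithmetic; see [20, Chapters 3 and 4]).**

1. Let $g$ be convex on $\mathbb R^k$, with a minimizer in a known ball on which $g$ varies by at most $V$. A point with $g\le\min g+\varepsilon$ can be found with $k^{O(1)}\log(2+V/\varepsilon)$ operations and evaluations of values and subgradients.
2. Let $\mathcal L\subset\mathbb R^k$ be a convex body with a separation oracle. Suppose that it lies in a known ball of radius $r_1$ and contains some ball of radius $r_0$. Then $k^{O(1)}\log(2r_1/r_0)$ operations and oracle calls give $s$ and $R$ with $s+R\mathbb B\subseteq\mathcal L\subseteq s+2k^{3/2}R\mathbb B$.

**Fact A.2 (Sparse embeddings [3, 4]).** There is a random $m\times N$ matrix $\Pi$ with $m=O(d\log(d/\delta))$, each of whose columns has $\kappa=O(\log(d/\delta))$ nonzero entries $\pm\kappa^{-1/2}$, with the following property. For any fixed $d$-dimensional subspace, with probability at least $1-\delta$, every vector $a$ in it satisfies $\|\Pi a\|\ge\frac12\|a\|$.

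If $m>N$, we use $\Pi=I$ and $\kappa=1$ instead. In either case $\|\Pi a\|_1\le\sqrt\kappa\|a\|_1$ for all $a$. The norm bound in (10) follows because $\Pi H$ is an orthogonal projection.

**Fact A.3 (Chi-square tails).** Let $G$ have $q$ rows and independent $N(0,1/q)$ entries. For fixed $a$ and $0<\varepsilon<1$, we have $\big|\|Ga\|^2-\|a\|^2\big|\le\varepsilon\|a\|^2$ with probability at least $1-2\exp(-q\varepsilon^2/8)$.

## B Proofs

### B.1 Proof of Lemma 2.2

We drop the index $j$. Since $g$ is 1-strongly convex,
$$\mathcal L(2\tau)\subseteq s^\circ+2\sqrt\tau\,\mathbb B,\qquad\text{and hence}\qquad\|R\|\le2\sqrt\tau.\tag{12}$$
Each update (9) therefore multiplies $\|S\|$ by at most $24\ell^3\nu$. It follows that $\|S\|$ and $1/t$ are at most $\exp(O(\ell^2))$ in all outer-loops.

Write $g=g_1+g_2$, where $g_1(a)=\varphi(Sa-c)/t$ and $g_2$ is an explicit quadratic. There is a known $L\ge2$ with $\log L=O(\ell^2)$ such that $g_1$ is $L$-Lipschitz and $I\preceq\nabla^2g_2\preceq LI$. Optimality gives $\|\nabla g_2(s^\circ)\|\le L$. Thus $s^\circ$ lies within distance $L$ of the minimizer of $g_2$, and $g$ varies by $O(L^3)$ on this ball. Also,
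$$g(s^\circ+a)-g(s^\circ)\le2L\|a\|+\tfrac L2\|a\|^2,$$
so $\mathcal L(\tau)$ contains the ball of radius $1/(3L)$ around $s^\circ$.

**General blocks.** Use Fact A.1(1) to find $\tilde s$ with $g(\tilde s)\le g(s^\circ)+\eta^2/2$, and put $x=z-\tilde s$. Strong convexity gives $\|x-x^\circ\|\le\eta$. The set
$$\mathcal L=\{a:g(a)\le g(\tilde s)+\tau\}$$
lies between $\mathcal L(\tau)$ and $\mathcal L(2\tau)$, and inside $\tilde s+3\sqrt\tau\,\mathbb B$. Subgradients of $g$ separate it. Fact A.1(2) now supplies $s$ and $R$. The cost is $\widetilde O(b^{O(1)})$, which is $\widetilde O(w)$ for large $C_0$.

**Radial blocks.** We maintain a subspace $V$ such that $S$ maps $V$ onto itself and is a multiple of the identity on $V^\perp$. Initially $V=\{0\}$, and its dimension will grow by at most one per outer-loop. Storing $S$ in an orthonormal basis of $V$ gives the claimed cost of multiplication.

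Translate so that $S^{-1}c=0$, and let $V'=V+\mathrm{span}(z)$. Then $g$ is invariant under all orthogonal maps that fix $V'$ pointwise. Hence $s^\circ\in V'$, and the projection of any sublevel set onto $V'$ equals its intersection with $V'$.

Apply the procedure for general blocks inside $V'$, whose dimension is at most $K$. It gives $x$, the set $\mathcal L$, a point $s\in V'$, and a centered ellipsoid $E\subset V'$ with
$$s+E\subseteq\mathcal L\cap V'\subseteq s+\nu_0E,\qquad\nu_0=2K^{3/2}.$$
If $V'$ is the whole block, we are done.

Otherwise, suppose that $s+a+a'\in\mathcal L$ with $a\in V'$ and $a'\perp V'$. Then $a\in\nu_0E$, so $s-a/\nu_0\in\mathcal L$. Convexity gives
$$s+a'/(1+\nu_0)\in\mathcal L.\tag{13}$$
Fix a unit vector $a_0\perp V'$. Starting from $r=8\sqrt\tau$, halve $r$ until $s+ra_0\in\mathcal L$. By (13) and the ball of radius $1/(3L)$, this takes $O(\ell^2)$ steps. At the end $s+2ra_0\notin\mathcal L$, so (13) and invariance give $\|a'\|\le2r(1+\nu_0)$.

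Let $\|\cdot\|_E$ be the norm with unit ball $E$, and define
$$R\mathbb B=\{a+a':\ \|a\|_E^2+\|a'\|^2/r^2\le1/4\}.$$
By convexity $s+R\mathbb B\subseteq\mathcal L$. The bounds on $a$ and $a'$ give $\mathcal L\subseteq s+10\nu_0R\mathbb B$. This is Condition 2.1, at a cost of $b\,\ell^{O(1)}$.

Finally, take $R$ symmetric. Both $S$ and $R$ preserve $V'$ and are multiples of the identity on its orthogonal complement. So the same is true of $S$ after (9), with the space $V'$ of the step used there. ∎

### B.2 Proof of Lemma 2.3

Drop the index $j$. By (12), $\|s-s^\circ\|\le2\sqrt\tau$. Since $z=s^\circ+x^\circ$, we get $\|s+x-z\|\le2\sqrt\tau+\eta\le3\sqrt\tau$.

Since $x^\circ\in\partial f(s^\circ)$ and $x^*\in\partial f(s^*)$, the convex functions
$$h^\circ(a)=f(a)-f(s^\circ)-\langle x^\circ,a-s^\circ\rangle,\qquad h^*(a)=f(a)-f(s^*)-\langle x^*,a-s^*\rangle$$
are nonnegative. Direct expansion gives
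$$g(a)-g(s^\circ)=h^\circ(a)+\tfrac12\|a-s^\circ\|^2,\tag{14}$$
$$\langle a-s^*,x^\circ-x^*\rangle=h^*(a)+h^\circ(s^*)-h^\circ(a).\tag{15}$$
By (14), $h^\circ\le2\tau$ on $s+R\mathbb B$. Taking $a=s$ in (15) yields
$$\pi\ge2\tau+h^*(s)+h^\circ(s^*),\tag{16}$$
which proves (3).

Taking $a=s^\circ$ in (15) shows that $\langle s^\circ-s^*,x^\circ-x^*\rangle\ge0$. Hence $\|s^\circ-s^*\|\le\|z-z^*\|$, and
$$|\langle s-s^*,x-x^\circ\rangle|\le\eta\,(2\sqrt\tau+\|z-z^*\|).$$
This proves (4).

The left side of (15) is at least $-2\tau$ on $s+R\mathbb B$. Minimizing it over this ellipsoid gives $\|R^\top(x^\circ-x^*)\|\le\pi-2\tau$. By (12), $\|R^\top(x-x^\circ)\|\le2\tau$. This proves (5).

For (6), define $\lambda_0\in(0,1]$ by
$$1/\lambda_0=1+2h^\circ(s^*)/\tau+\|s^*-s^\circ\|/\sqrt\tau.$$
At $a=s^\circ+\lambda_0(s^*-s^\circ)$, both terms on the right of (14) are at most $\tau/2$. So $a$ and $s^\circ$ lie in $\mathcal L(\tau)\subseteq s+\nu R\mathbb B$. Therefore
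$$\|R^{-1}(s^*-s)\|\le\nu+\frac{2\nu}{\lambda_0}\le\nu\Big(3+\frac{4h^\circ(s^*)}\tau+\frac{2\|z-z^*\|}{\sqrt\tau}\Big).$$
Multiply by $w$, and use $\tau=\nu^2w$ and (16). ∎

### B.3 Proof of Lemma 2.4

In the original coordinates, write $s^*=(X\beta_\alpha,\beta_\alpha)$ and $\widehat s=(X\widehat\beta,\widehat\beta)$. Then $\|\widehat s-c\|\le2B^2$. From $f(s^*)\le f(\widehat s)$ and $F(\beta_\alpha)\ge F(\widehat\beta)$, we obtain
$$\|s^*-c\|\le2B^2,\qquad F(\beta_\alpha)\le F(\widehat\beta)+\epsilon/2.\tag{17}$$
Also $\|x^*\|\le B\sqrt N+2\alpha B^2\le2B\sqrt N$. In the initial working coordinates, $\|s^0-s^*\|\le1$ and $\|x^0-x^*\|\le\sqrt N$. The left side of (7) is thus at most $2M$.

Now assume (8). The update (9) multiplies the working coordinates of $s_j$ by $\sqrt{w_j}R_j^{-1}/(12\ell^3)$. It multiplies those of $x_j$ by $24\ell^3R_j^\top/\sqrt{w_j}$. By (6) and (5), the two terms in the next (7) are at most
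$$\frac{4\pi+2\|z-z^*\|_w}{12\ell^3}\le\frac{DM}2\qquad\text{and}\qquad24\ell^3\pi\le24\ell^6M=\frac{DM}2.\qquad∎$$

### B.4 Proof of Lemma 3.1

Put $v^*=(z^*,x^*,\Pi s^*)$, $\chi_j=\cosh|\widehat\theta_j|$, and $\widehat\Psi=\sum_jw_j\chi_j$. By (7), Fact A.2 and $|\nabla_j\Psi(\theta)|=\sinh|\theta_j|$,
$$\|v^*-v^0\|_w\le D'M,\qquad\|z-z^*\|_w\le\widehat\Psi+DM.\tag{18}$$

**Step 1: the direction $\Gamma\rho$.** Write $\rho=(r,e,\gamma)$, and let $\Delta$ denote the difference between a variable and its starred value. By (10),
$$r=\Delta s-H\Delta\xi,\qquad e=\Delta x-\Delta u,\qquad\gamma=H^\top\Delta u.$$
Consequently,
$$\begin{aligned}\langle\Gamma\rho,(\Delta s+\Delta x,\Delta u,\Delta\xi)\rangle&=\|\rho\|^2+\langle r,\Delta x\rangle+\langle e,\Delta s\rangle+\langle\Delta u,H\Delta\xi\rangle\\&=\|\rho\|^2+\langle r,e\rangle+\langle\Delta s,\Delta x\rangle.\end{aligned}$$
Here $\langle r,e\rangle\ge-\frac12\|\rho\|^2$. By Lemma 2.3, replacing $\Delta s+\Delta x$ by $\Delta z$ changes the left side by at most
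$$\sqrt2\,\|\rho\|\cdot3\sqrt M\le\tfrac14\|\rho\|^2+18M.$$
Using (4), (18) and $\eta D\le1$, we conclude that
$$\langle\Gamma\rho,v-v^*\rangle\ge\tfrac14\|\rho\|^2+\pi-25M-\eta\widehat\Psi.\tag{19}$$
This argument uses the surrogate steps only through $s+x$ and $\langle\Delta s,\Delta x\rangle$. It therefore also applies when $s$ and $x$ are exchanged.

**Step 2: outdated blocks.** Let $E=\theta-\widehat\theta$. The samples since the last refresh of block $j$ split into at most $2\log_2J+2$ dyadic windows. None of these windows forced a refresh of $j$. Hence $|E_j|\le1$ between inner-loops.

**Step 3: a potential.** Define
$$U=\Psi(\theta)-\langle v^*-v^0,\theta\rangle+\sum_j\chi_j\|E_j\|^2+TM.$$
For $a,a'\ge0$ we have $aa'\le\frac12\cosh a'+a\log(1+4a)$. Apply this with $a=|v_j^*-v^0_j|\le D'M$ and $a'=|\theta_j|$, and sum with weights $w_j$. By (18), $\langle v^*-v^0,\theta\rangle\le\frac12\Psi(\theta)+TM$. With Step 2, this gives
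$$U\ge\tfrac12\Psi(\theta)\ge\widehat\Psi/6.\tag{20}$$
Initially $U\le3M+TM\le4TM$.

**Step 4: the drift of $U$.** A sample moves $\theta$ by at most $2\eta\le1$, and the mean rate of change of $\theta$ is $-\Gamma\rho$. The squared jumps of $\mu(i)$ accumulate at rate at most $\eta$. The rows of $\Gamma$ have norm at most 4, so the squared jumps of $\theta_j$ accumulate at rate at most $16\eta b_j\le16\eta w_j$.

The Hessian of $\Psi$ on block $j$ is at most $\cosh|\theta_j|\cdot I$. It is thus at most $3\chi_jI$ between $\widehat\theta_j$ and $\theta_j$, and at most $7.5\chi_jI$ along a jump. Put $Y^2=\sum_j\chi_j^2\|E_j\|^2$. Then $\|\nabla\Psi(\theta)-\nabla\Psi(\widehat\theta)\|\le3Y$. The drift has the following contributions.

* Samples contribute at most $-\langle\Gamma\rho,v-v^*\rangle+12Y\|\rho\|+60\eta\widehat\Psi$ through the first two terms of $U$.
* Samples contribute at most $8Y\|\rho\|+16\eta\widehat\Psi$ through the third term.
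* Random refreshes contribute $-800Y^2$.
* Forced refreshes can only decrease $U$.

We have $20Y\|\rho\|\le800Y^2+\frac18\|\rho\|^2$. By (19), (20) and $77\cdot6\,\eta\le1/T$, the drift of $U$ is at most
$$-\tfrac18\|\rho\|^2-\pi+25M+U/T.\tag{21}$$

Only finitely many states can occur up to time $\bar\sigma$, so Dynkin's formula applies. Since $\pi\ge0$, Grönwall's inequality gives $\mathbb E\,U(\sigma\wedge\bar\sigma)\le80TM$ for all times $\sigma\le T$. Inserting this into (21) and (20) gives
$$\mathbb E\int_0^{\bar\sigma}\big(\tfrac18\|\rho\|^2+\pi\big)\le110TM,\qquad\mathbb E\int_0^{\bar\sigma}\widehat\Psi\le480T^2M.\tag{22}$$

**Step 5: the probability of success.** Inner-loops occur at rate at most $(3N+\|\rho\|^2)/\eta+800\widehat\Psi$. By (22), their expected number is $O(T^2M)$. For large $C_1$, Markov's inequality gives $\mathbb P(\bar\sigma<T)\le\delta$.

The time $\sigma_0$ is uniform and independent of the process. By (22), outside two further events of probability $\delta$ each, at time $\sigma_0$ we have
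$$\pi\le110M/\delta,\qquad\widehat\Psi\le480TM/\delta.$$
Now $1/\delta=O(\ell)$ and $T=O(\ell^{3/2}D)$. Together with (18), this gives (8) for large $\ell$.

**Step 6: the remaining expectations.** Since $T=\widetilde O(1)$, (22) bounds both $\eta^{-1}\int\|\rho\|^2$ and the weight of the random refreshes.

Write $\mu(\sigma)=\int_0^\sigma\rho+Z(\sigma)$. The process $Z$, stopped at $\bar\sigma$, is a martingale with $\mathbb E\|Z(\bar\sigma)\|^2\le3N\eta T$. The windows of one fixed length correspond to disjoint intervals between stopping times. Cauchy–Schwarz and the orthogonality of martingale increments give, for these windows,
$$\mathbb E\sum_I\|\theta[I]\|^2\le32\,T\,\mathbb E\int_0^{\bar\sigma}\|\rho\|^2+96N\eta T=O(T^2M).$$
There are $O(\log J)$ lengths. Finally, window $I$ forces refreshes of total weight at most $\|\theta[I]\|^2/\vartheta^2$. ∎

### B.5 Proof of Lemma 3.2

**Set-up.** Forming $A$, $\Pi A$ and the first surrogate steps costs $\widetilde O(Md)$. Since $m=\widetilde O(d)$, computing $P=(\Pi A)^+$ costs $\widetilde O(d^\omega)$. We have $H=AP$.

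Write $\mu=(\mu^{(1)},\mu^{(2)},\mu^{(3)})$, and maintain the four $d$-vectors $P\xi$, $A^\top u$, $P\mu^{(3)}$ and $A^\top\mu^{(1)}$. Changing one coordinate of $\xi$, $u$ or $\mu$ costs $O(d)$. Each of $\rho$, $\theta$ and $\theta[I]$ then has the form
$$a=a'+Qa''.\tag{23}$$
Here $Q$ is one of two fixed explicit matrices with $2d$ columns, $a''$ is known, and $a'$ is stored explicitly. Any coordinate of $a$ costs $O(d)$. By Lemma 2.2, a refresh of block $j$ costs $\widetilde O(w_jd)$.

**A sampler.** We need to generate each index $i$ at rate $a(i)^2$. Build a balanced binary tree of depth $h=O(\log N)$ on the coordinates, and draw $G$ as in Fact A.3. For a node $o$, let $G_o$ be $G$ with the columns outside $o$ set to zero. Store $G_oQ$ and $G_oa'$ at $o$.

Building the tree from the leaves costs $O(qNd)$. A change of one entry of $a'$ costs $O(qh)$, and computing $\|G_oa\|^2$ costs $O(qd)$.

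Call $a$ *good* if, at every node, $\|G_oa\|^2$ equals $\sum_{i\in o}a(i)^2$ up to a factor $1\pm1/(10h)$. With $q=\widetilde O(1)$, a fixed vector is good with probability at least $1-\delta/(8J)$.

Make proposals at rate $2\|Ga\|^2$. For each proposal, descend from the root, choosing each child with probability proportional to $\|G_oa\|^2$. The descent also yields the probability $p_i$ of reaching its leaf $i$. For a good vector,
$$2\|Ga\|^2p_i\ge2\cdot0.9\cdot\big(1-\tfrac1{5h}\big)^h\,a(i)^2\ge a(i)^2.$$
Accept with probability $a(i)^2/(2\|Ga\|^2p_i)$. The accepted indices have exactly the required rates, whatever the value of $G$. Proposals occur at rate $O(\|a\|^2)$ and cost $\widetilde O(d)$ each.

**Samples and random refreshes.** The samples are the union of uniform indices and the output of the sampler for $\rho$, both run at speed $1/\eta$. The random refreshes are drawn from a tree of partial sums of the numbers $\chi_j$.

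**Forced refreshes.** For a window $I$, the explicit part of $\theta[I]$ in (23) has $O(|I|)$ nonzero entries. Load it into a second tree, and run the sampler for time $\vartheta^{-2}\log(12JN/\delta)$. Keep each index that falls in block $j$ with probability $1/w_j$. For each kept index, compute $|\theta[I]_j|$ exactly and compare it with $\vartheta$.

Block $j$ is examined at rate $|\theta[I]_j|^2$. So a block that must be refreshed is missed with probability at most $\delta/(12JN)$. The expected cost of the search is $\widetilde O(|I|+d+d\|\theta[I]\|^2)$.

**Correctness.** The process of Section 2.3 does not involve $G$. It produces at most $4J$ vectors $\rho$ and $\theta[I]$, so all of them are good with probability at least $1-\delta/2$. For each fixed $G$, the simulation can be coupled with this process until the first vector that is not good or the first missed block. There are at most $2J$ windows and $3N$ blocks, so a miss has probability at most $\delta/2$. The coupling therefore fails with probability at most $\delta$.

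**Cost.** We have $J=\widetilde O(M)$ and $\sum_I|I|=O(J\log J)$. By Lemma 3.1, the expected cost while the coupling holds is $\widetilde O(Md)$. By Markov's inequality, it exceeds $1/\delta$ times this bound with probability at most $\delta$. ∎

### B.6 Proof of Lemma 3.3

In the original coordinates, $f$ is $\alpha$-strongly convex. Hence (3) and (8) give
$$\tfrac\alpha2\|\beta-\beta_\alpha\|^2\le t\,\pi\le t\,\ell^3M,$$
where $t=4B^32^{1-K}$ in the last outer-loop. Since $M\le N^{O(1)}K^3$, some $K=O(\ell)$ ensures $\|\beta-\beta_\alpha\|\le\epsilon/(4B^2\sqrt N)$. The function $F$ is $2B^2\sqrt N$-Lipschitz, so (17) gives $F(\beta)\le F(\widehat\beta)+\epsilon$. ∎

### B.7 Proof of Theorem 3.4

Suppose that (7) holds at the start of an outer-loop. By Fact A.2 and Lemmas 3.1 and 3.2, this loop achieves (8) within its operation count, except with probability $6\delta=1/(2K)$. Lemma 2.4 gives (7) initially and after every successful loop. So all $K$ loops succeed with probability at least $1/2$, and Lemma 3.3 then gives the required precision.

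The total cost is $\widetilde O(Md+d^\omega)$. By the choices in Lemma 2.2,
$$M=\widetilde O\Big(N+\sum_{j\ \mathrm{general}}b_j^{\,C_0+3}\Big).$$
Since $Nd\le2np$, the theorem follows with $C=C_0+3$. ∎
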